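\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\inte}{int}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\DK}{\Delta_{\mathcal{K}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\none}[1]{\|#1\|_{\tr,1}}
\newcommand{\ninf}[1]{\|#1\|_{\tr,\infty}}

\title{A Short Proof of Strong Convexity of Entropy\\ for Learning in Symmetric Cone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barakat, Lin, Lazarsfeld and Varvitsiotis showed that optimistic multiplicative weights finds an $\varepsilon$-saddle point of a zero-sum game over symmetric cones in $\mathcal{O}(1/\varepsilon)$ iterations. Their central theorem is that the negative entropy is $1$-strongly convex, in the trace-one norm, on the trace-one slice of every symmetric cone. We prove this theorem, in the same generality and with the same constant, from one scalar inequality and the expansion of two squares. The only facts imported about Euclidean Jordan algebras are the spectral theorem, the associativity of the trace inner product, and the self-duality of the cone. The proof uses no data processing inequality, joint convexity, Peirce decomposition, or derivative of a spectral function. We also derive the regret and saddle point guarantees with their original constants, so the entire convergence proof is self-contained.
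\end{abstract}

\section{Introduction}

Mixed strategies, quantum states and points of a Euclidean ball can all be described as trace-one elements of a symmetric cone. \citet{barakat} used this description to treat matrix games, metric learning and facility location as instances of one problem,
\begin{equation}\label{eq:minmax}
\min_{x\in\Delta_{\K_1}}\ \max_{y\in\Delta_{\K_2}} f(x,y),
\end{equation}
with a convex-concave objective $f$ and trace-one slices $\Delta_{\K_1},\Delta_{\K_2}$ of symmetric cones. They solve it in $\mathcal{O}(1/\varepsilon)$ iterations by Optimistic Symmetric Cone Multiplicative Weights Updates (OSCMWU).

The difficult step in their analysis is the strong convexity of the negative entropy. This is Pinsker's inequality for the relative entropy $D$ of a Euclidean Jordan algebra (EJA):
\[
D(x,y)\ \ge\ \tfrac12\none{x-y}^2 .
\]
They prove it by projecting $x$ and $y$ onto a common Jordan frame and showing that the projection does not increase $D$. That takes an induction over the Peirce decomposition, together with the joint convexity of $D$, a Lieb-type theorem due to \citet{faybusovich}. An earlier proof by \citet{baes} goes through second derivatives of spectral functions.

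In this work we leave $x$ and $y$ in their own Jordan frames. Then $D(x,y)$ is a nonnegative combination of scalar relative entropies, and a classical scalar inequality gives $2D(x,y)\ge Q$ for an explicit finite sum $Q$. The difference $Q-\none{x-y}^2$ turns out to be an average of inner products of squares. It is nonnegative because the cone is self-dual.

The paper contains the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of strong convexity.} Theorem~\ref{thm:sc} is proved for all EJAs at once, including non-simple and exceptional ones. Even the classical Pinsker inequality is not assumed. This proof is our contribution; the statement is known.
\item \textbf{A self-contained convergence analysis.} A standard telescoping argument then gives the sum of regrets bound and the saddle point theorem of \citet{barakat} (Theorems~\ref{thm:sum} and~\ref{thm:saddle}), without the general theory of optimistic Follow-the-Regularized-Leader.
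\end{itemize}
Appendix~\ref{app:related} credits the ideas we borrow, notably from \citet{kemperman}, \citet{ns} and \citet{salazar23,salazar24}. Appendix~\ref{app:sc} is the complete proof of strong convexity, and Appendix~\ref{app:games} contains the remaining proofs.

\section{Preliminaries: Jordan Frames, Self-Duality, and Entropy}\label{sec:prelim}

\noindent\textbf{Euclidean Jordan algebras.}
An EJA is a finite-dimensional real vector space $\J$ with a commutative bilinear product $\circ$ and a unit $e$, such that $x^2\circ(x\circ y)=x\circ(x^2\circ y)$ for all $x,y$, and such that all maps $y\mapsto x\circ y$ are self-adjoint for some inner product. The symmetric cones are exactly the cones of squares $\K=\{x^2:x\in\J\}$ of EJAs. Let $r$ be the rank of $\J$. We use three textbook facts \citep[Chapters II--III]{fk}.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Spectral theorem.} Every $x\in\J$ can be written as $x=\sum_{i=1}^r\lambda_ip_i$, where $(p_i)$ is a Jordan frame. In particular,
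\[
p_i^2=p_i,\qquad p_i\circ p_j=0\ \ (i\ne j),\qquad \textstyle\sum_ip_i=e .
\]
The real eigenvalues $\lambda_i$ are unique up to order, and $\tr x=\sum_i\lambda_i$ is linear in $x$. The element $x$ lies in $\K$ exactly when all $\lambda_i\ge0$, and in $\inte\K$ exactly when all $\lambda_i>0$.
\item \emph{Associativity.} The form $\ip{x}{y}=\tr(x\circ y)$ is an inner product, and $\ip{x\circ y}{z}=\ip{y}{x\circ z}$.
\item \emph{Self-duality.} The cone $\K$ is self-dual for this inner product. In particular, $\ip{a^2}{b^2}\ge0$ for all $a,b\in\J$.
\end{enumerate}

\noindent\textbf{Pairs of frames and trace norms.}
For two Jordan frames $(p_i)$ and $(q_j)$, put $c_{ij}=\ip{p_i}{q_j}$. Frame elements are squares of trace one, and each frame sums to $e$. Hence
\begin{equation}\label{eq:overlap}
c_{ij}\ge0,\qquad \textstyle\sum_jc_{ij}=1,\qquad \sum_ic_{ij}=1 .
\end{equation}
Write $\none{x}=\sum_i|\lambda_i|$ and $\ninf{x}=\max_i|\lambda_i|$. For $x=\sum_i\lambda_ip_i$ and $y=\sum_j\mu_jq_j$, \eqref{eq:overlap} gives H\"older's inequality
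\begin{equation}\label{eq:holder}
\ip{x}{y}=\textstyle\sum_{i,j}c_{ij}\lambda_i\mu_j\le\ninf{x}\none{y}.
\end{equation}

\noindent\textbf{Entropy.}
The generalized simplex is $\DK=\{x\in\K:\tr x=1\}$. The functions $\exp$ and $\ln$ act on an element through its eigenvalues. The negative entropy of $x\in\K$ is $\Phi(x)=\sum_i\lambda_i\ln\lambda_i$, with $0\ln0=0$. Its range on $\DK$ is $[-\ln r,0]$. Its Bregman divergence, the relative entropy, is
\[
D(x,y)=\Phi(x)-\ip{x}{\ln y}-\tr x+\tr y\qquad(x\in\K,\ y\in\inte\K).
\]
For $x\in\inte\K$ this equals $\tr(x\circ\ln x-x\circ\ln y+y-x)$, the expression used by \citet{barakat}.

\section{Symmetric Cone Games and Optimistic Updates}

We recall the model and the algorithm of \citet{barakat}.

\medskip
\noindent\textbf{Games.}
There are $N$ players. Player $i$ has strategy set $\Delta_{\K_i}$, in an EJA of rank $r_i$, and a payoff $u_i$ that is concave and differentiable in that player's own strategy. At a joint strategy $x$, the payoff vector of player $i$ is $m_i(x)=\nabla_{x_i}u_i(x)$. The regret along $x^1,\dots,x^T$ is
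\[
\Reg_i(T)=\max_{z\in\Delta_{\K_i}}\sum_{t=1}^T\bigl(u_i(z,x^t_{-i})-u_i(x^t)\bigr).
\]

\begin{assumption}\label{as:lip}
There are constants $L_i\ge0$ such that $\ninf{m_i(x)-m_i(x')}\le L_i\sum_{j=1}^N\none{x_j-x'_j}$ for every player $i$ and all joint strategies $x,x'$.
\end{assumption}

The sum on the right is the trace-one norm of $x-x'$ in the product algebra.

\medskip
\noindent\textbf{The algorithm.}
Fix a stepsize $\eta>0$ and omit the player index. Given payoff vectors $m^0,m^1,\ldots\in\J$, set $w^0=0$ and, for $t\ge0$,
\begin{equation}\tag{OSCMWU}\label{alg}
x^t=\frac{\exp(w^t)}{\tr\exp(w^t)},\qquad w^{t+1}=\eta\Bigl(\sum_{k=1}^tm^k+m^t\Bigr).
\end{equation}
Thus $x^0=e/r$, and every iterate lies in $\DK\cap\inte\K$. In a game, player $i$ uses $m_i^t=m_i(x^t)$ for all $t\ge0$.

\section{Strong Convexity, Regret, and Convergence Guarantees}\label{sec:results}

\subsection{Strong Convexity of the Negative Entropy and Individual Regret}

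The main theorem is the following. \citet[Section 5.1]{barakat} state it for interior $x$ and $y$; our proof also allows $x$ on the boundary.

\begin{theorem}[Strong convexity]\label{thm:sc}
Let $\K$ be the cone of squares of any EJA. For all $x\in\DK$ and $y\in\DK\cap\inte\K$,
\[
D(x,y)\ge\tfrac12\none{x-y}^2 .
\]
\end{theorem}

With $x=\sum_i\lambda_ip_i$ and $y=\sum_j\mu_jq_j$, the proof in Appendix~\ref{app:sc} consists of the two inequalities
\[
2D(x,y)\ \ge\ \sum_{i,j}\ip{p_i}{q_j}\,\frac{3(\lambda_i-\mu_j)^2}{\lambda_i+2\mu_j}\ \ge\ \none{x-y}^2 .
\]
The first holds term by term. For the second, we apply (F3) once to each row and once to each column of the sum.

\begin{remark}
The chord form of strong convexity also follows without differentiating $\Phi$. For $x,y\in\DK\cap\inte\K$, $\theta\in[0,1]$ and $z=\theta x+(1-\theta)y$,
\[
\theta\Phi(x)+(1-\theta)\Phi(y)-\Phi(z)=\theta D(x,z)+(1-\theta)D(y,z)\ge\tfrac12\theta(1-\theta)\none{x-y}^2 .
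\]
\end{remark}

Applied along the trajectory of the algorithm, Theorem~\ref{thm:sc} bounds the regret of one player.

\begin{proposition}\label{prop:regret}
Run \eqref{alg} on arbitrary payoff vectors, and fix $T\ge1$ and $z\in\DK$. Put $d^t=x^t-x^{t-1}$ for $1\le t\le T$, and $d^{T+1}=z-x^T$. Then
\[
\eta\sum_{t=1}^T\ip{m^t}{z-x^t}\le\ln r+\eta\sum_{t=1}^T\ninf{m^t-m^{t-1}}\none{d^{t+1}}-\frac12\sum_{t=1}^{T+1}\none{d^t}^2 .
\]
\end{proposition}

Using $\eta ab\le\eta^2a^2+b^2/4$ in the middle sum gives the individual regret bound of \citet{barakat} for this algorithm:
\[
\sum_{t=1}^T\ip{m^t}{z-x^t}\le\frac{\ln r}{\eta}+\eta\sum_{t=1}^T\ninf{m^t-m^{t-1}}^2-\frac1{4\eta}\sum_{t=1}^T\none{x^t-x^{t-1}}^2 .
\]

\subsection{Sum of Regrets Bound}

When all players run the algorithm, the negative terms in Proposition~\ref{prop:regret} together absorb the variation of the payoff vectors.

\begin{theorem}\label{thm:sum}
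Under Assumption~\ref{as:lip}, let $\Lambda=\bigl(N\sum_iL_i^2\bigr)^{1/2}$. If every player runs \eqref{alg} with a common stepsize satisfying $2\eta\Lambda\le1$, then for all $T\ge1$,
\[
\sum_{i=1}^N\Reg_i(T)\le\frac1\eta\sum_{i=1}^N\ln r_i .
\]
\end{theorem}

At $\eta=1/(2\Lambda)$ this is the bound of \citet[Section 5.2]{barakat}, whose constants $R_i$ equal $\ln r_i$.

\subsection{Application to Two-Player Zero-Sum Games}

Let $f$ in \eqref{eq:minmax} be convex-concave and differentiable, and let $v^*$ be the value of \eqref{eq:minmax}. We recover the convergence theorem of \citet[Section 5.3]{barakat}.

\begin{theorem}\label{thm:saddle}
Suppose that the game $u_2=-u_1=f$ satisfies Assumption~\ref{as:lip}, with $\Lambda=\sqrt{2(L_1^2+L_2^2)}>0$. Let $\varepsilon>0$, and let both players run \eqref{alg} with $\eta=1/(2\Lambda)$. For every positive integer $T\ge2\Lambda(\ln r_1+\ln r_2)/\varepsilon$, the averages $\bar x=\frac1T\sum_{t=1}^Tx^t$ and $\bar y=\frac1T\sum_{t=1}^Ty^t$ have the following properties. The three gaps
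\[
\max_yf(\bar x,y)-\min_xf(x,\bar y),\qquad \max_yf(\bar x,y)-v^*,\qquad v^*-\min_xf(x,\bar y)
\]
lie in $[0,\varepsilon]$, and $f(\bar x,y)-\varepsilon\le f(\bar x,\bar y)\le f(x,\bar y)+\varepsilon$ for all $(x,y)\in\Delta_{\K_1}\times\Delta_{\K_2}$.
\end{theorem}

\section{Conclusion}

Pinsker's inequality on a symmetric cone needs the same one-variable estimate as on the simplex. Passing from one Jordan frame to two requires only that squares have nonnegative inner products. As a result, the $\mathcal{O}(1/\varepsilon)$ guarantee for symmetric cone games can be checked in full from (F1)--(F3).

\begin{thebibliography}{99}

\bibitem[Arhancet(2026)]{arhancet}
C.~Arhancet. Spectral nonassociative $\mathrm{L}^p$-spaces for $\mathrm{JBW}^*$-algebras. arXiv:2608.14231, 2026.

\bibitem[Baes(2006)]{baes}
M.~Baes. \emph{Spectral Functions and Smoothing Techniques on Jordan Algebras}. PhD thesis, Universit\'e catholique de Louvain, 2006.

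\bibitem[Barakat et~al.(2026)]{barakat}
A.~Barakat, W.~Lin, J.~Lazarsfeld, and A.~Varvitsiotis. Optimistic online learning in symmetric cone games. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2504.03592.

\bibitem[Faraut and Kor\'anyi(1994)]{fk}
J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem[Faybusovich(2016)]{faybusovich}
L.~Faybusovich. E.~Lieb convexity inequalities and noncommutative Bernstein inequality in Jordan-algebraic setting. \emph{Theoretical Mathematics \& Applications}, 6(2):1--35, 2016.

\bibitem[Frenkel(2023)]{frenkel}
P.~E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum}, 7:1102, 2023.

\bibitem[Freund and Schapire(1999)]{fs}
Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29:79--103, 1999.

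\bibitem[Girardi(2026)]{girardi}
F.~Girardi. Frenkel's formula without complex analysis. arXiv:2612.11682, 2026.

\bibitem[Kemperman(1969)]{kemperman}
J.~H.~B. Kemperman. On the optimum rate of transmitting information. \emph{Annals of Mathematical Statistics}, 40:2156--2177, 1969.

\bibitem[Kotsalis et~al.(2022)]{kll}
G.~Kotsalis, G.~Lan, and T.~Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. \emph{SIAM Journal on Optimization}, 32(3), 2022.

\bibitem[Lesniewski and Ruskai(1999)]{lr}
A.~Lesniewski and M.~B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{Journal of Mathematical Physics}, 40:5702--5724, 1999.

\bibitem[Malitsky and Tam(2020)]{mt}
Y.~Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM Journal on Optimization}, 30(2):1451--1472, 2020.

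\bibitem[Nussbaum and Szko{\l}a(2009)]{ns}
M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Annals of Statistics}, 37(2):1040--1057, 2009.

\bibitem[Salazar(2023)]{salazar23}
D.~S.~P. Salazar. Quantum relative entropy uncertainty relation. arXiv:2309.09990, 2023.

\bibitem[Salazar(2024)]{salazar24}
D.~S.~P. Salazar. Thermodynamic uncertainty relation for quantum entropy production. arXiv:2404.18163, 2024.

\bibitem[Schmitt(2026)]{schmitt}
L.~Schmitt. Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547, 2026.

\bibitem[Sonoda et~al.(2025)]{sonoda}
K.~Sonoda, H.~Arai, and M.~Hayashi. Hypothesis testing and Stein's lemma in general probability theories with Euclidean Jordan algebra and its quantum realization. arXiv:2505.02487, 2025.

\bibitem[Syrgkanis et~al.(2015)]{syrgkanis}
V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E. Schapire. Fast convergence of regularized learning in games. \emph{Advances in Neural Information Processing Systems}, 28, 2015.

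\bibitem[Temme et~al.(2010)]{temme}
K.~Temme, M.~J. Kastoryano, M.~B. Ruskai, M.~M. Wolf, and F.~Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. arXiv:1005.2358, 2010.

\bibitem[Yoeli and Gour(2026)]{yg}
G.~Yoeli and G.~Gour. A half-page proof of Frenkel's integral formula. arXiv:2612.06196, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Proofs for symmetric cones.}
We know of two earlier proofs of Theorem~\ref{thm:sc}. \citet{barakat} use the Peirce decomposition and the quadratic representation to write the diagonal map as an average of automorphisms. They then invoke joint convexity \citep{faybusovich} and the classical Pinsker inequality. As they point out, the theorem also follows from \citet[Corollary 6.4.5]{baes}, where the Hessian of the entropy is bounded through the duality between smoothness and strong convexity. That route needs the second-order calculus of spectral functions on an EJA. A data processing inequality for EJAs was also proved by \citet{sonoda}, using R\'enyi divergences and asymptotics of tensor powers. Appendix~\ref{app:sc} uses none of these tools.

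\medskip
\noindent\textbf{Recent proofs for complex matrices.}
\citet{yg} and \citet{girardi} give short proofs of the integral formula of \citet{frenkel}, which implies data processing. Girardi's proof combines Sylvester's law of inertia, an integral representation of the logarithm, and an exchange of integrals. To obtain Theorem~\ref{thm:sc} this way, one would extend the formula to EJAs, deduce data processing, and still need the classical Pinsker inequality. \citet[Section 5]{schmitt} derives the matrix Pinsker inequality from the same scalar bound \eqref{eq:scalar} that we use, by integrating it against Hein\"avaara's tracial joint spectral measure. The existence of that measure is a substantial theorem. In our proof, the finitely many weights \eqref{eq:overlap} take its place.

\medskip
\noindent\textbf{Sources of our argument.}
The bound \eqref{eq:scalar}, followed by Cauchy--Schwarz, is the classical proof of Pinsker's inequality associated with \citet{kemperman}. Expanding the relative entropy over overlaps of two eigenbases is familiar from Klein's inequality and underlies the distributions of \citet{ns}. Scalar inequalities are transferred to Jordan algebras in this manner by \citet{arhancet}, who credits Iochum. Testing against a unitary to bound the trace norm by a $\chi^2$-divergence appears in \citet[Lemma 5]{temme}, and Schwarz-type arguments for such divergences appear in \citet{lr}.

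The closest precedent for Step 2 below is the work of \citet{salazar23,salazar24}. He bounds divergences of the Nussbaum--Szko{\l}a distributions from below by the means and variances of an observable, and for Hermitian matrices Step 2 is a variant of his estimates. His argument uses a complex random variable built from matrix entries between eigenvectors, which a general EJA does not provide. What we add is the pair of squares \eqref{eq:row}--\eqref{eq:col}, which make sense in every EJA, and the observation that together with \eqref{eq:scalar} they prove Theorem~\ref{thm:sc}.

\medskip
\noindent\textbf{Optimistic online learning.}
We claim no new technique in Appendix~\ref{app:games}. The summation by parts is the usual analysis of forward-reflected-backward and operator extrapolation methods \citep{mt,kll}. The cancellation across players follows \citet{syrgkanis}, and the passage from regret to saddle points follows \citet{fs}.

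\section{Proof of Theorem~\ref{thm:sc}: Strong Convexity}\label{app:sc}

Write $x=\sum_i\lambda_ip_i$ and $y=\sum_j\mu_jq_j$ as in (F1), so that $\lambda_i\ge0$, $\mu_j>0$ and $\sum_i\lambda_i=\sum_j\mu_j=1$. Set
\[
\delta=\none{x-y},\qquad c_{ij}=\ip{p_i}{q_j},\qquad s_{ij}=\frac{3(\lambda_i-\mu_j)}{\lambda_i+2\mu_j},\qquad Q=\sum_{i,j}(\lambda_i-\mu_j)s_{ij}c_{ij}.
\]

\noindent\textbf{Step 1: $2D(x,y)\ge Q$.}
For $\lambda\ge0$ and $\mu>0$,
\begin{equation}\label{eq:scalar}
\lambda\ln\frac\lambda\mu-\lambda+\mu\ \ge\ \frac{3(\lambda-\mu)^2}{2(\lambda+2\mu)} .
\end{equation}
Indeed, by homogeneity we may take $\mu=1$. The left side minus the right side vanishes at $\lambda=1$, as does its derivative. Its second derivative is $1/\lambda-27/(\lambda+2)^3$, which is nonnegative by the AM--GM inequality for $\lambda,1,1$. The case $\lambda=0$ follows by continuity. By \eqref{eq:overlap} and \eqref{eq:scalar},
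\[
D(x,y)=\sum_{i,j}c_{ij}\Bigl(\lambda_i\ln\frac{\lambda_i}{\mu_j}-\lambda_i+\mu_j\Bigr)\ge\frac Q2 .
\]

\noindent\textbf{Step 2: $Q\ge\delta^2$.}
In a spectral decomposition of $x-y$, replace each nonnegative eigenvalue by $\delta$ and each negative eigenvalue by $-\delta$. The resulting element $h$ satisfies
\[
h^2=\delta^2e,\qquad \ip{h}{x-y}=\delta^2 .
\]
Put $b_{ij}=\ip{h}{p_i\circ q_j}$. By (F2), also $b_{ij}=\ip{p_i}{h\circ q_j}=\ip{q_j}{h\circ p_i}$. Apply (F3) and expand, using that each frame consists of orthogonal idempotents:
\begin{align}
0&\le\Bigl\langle p_i,\Bigl(h-\sum_js_{ij}q_j\Bigr)^2\Bigr\rangle=\delta^2-\sum_js_{ij}(2b_{ij}-s_{ij}c_{ij})&&\text{for each }i,\label{eq:row}\\
0&\le\Bigl\langle q_j,\Bigl(h-\sum_is_{ij}p_i\Bigr)^2\Bigr\rangle=\delta^2-\sum_is_{ij}(2b_{ij}-s_{ij}c_{ij})&&\text{for each }j.\label{eq:col}
\end{align}
Add these inequalities with weights $\lambda_i/3$ and $2\mu_j/3$, respectively. The weights sum to one, and $\frac13(\lambda_i+2\mu_j)s_{ij}=\lambda_i-\mu_j$. Since $\sum_{i,j}(\lambda_i-\mu_j)\,p_i\circ q_j=x\circ e-e\circ y=x-y$, we get
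\[
0\le\delta^2-\sum_{i,j}(\lambda_i-\mu_j)(2b_{ij}-s_{ij}c_{ij})=\delta^2-2\ip{h}{x-y}+Q=Q-\delta^2 .
\]
Together, the two steps give $2D(x,y)\ge\delta^2$. \qed

\section{Proofs of the Regret and Convergence Guarantees}\label{app:games}

\subsection{Proof of Proposition~\ref{prop:regret}}

Let $g^0=0$ and $g^t=m^t-m^{t-1}$ for $t\ge1$. For every $t\ge1$, the update rule gives
\[
w^t-w^{t-1}=\eta(m^{t-1}+g^{t-1})=\eta(m^t-g^t+g^{t-1}).
\]
Each $\ln x^t-w^t$ is a multiple of $e$, and $\ip{e}{z-x^t}=0$. Therefore, by the definition of $D$,
\[
\eta\ip{m^t-g^t+g^{t-1}}{z-x^t}=\ip{\ln x^t-\ln x^{t-1}}{z-x^t}=D(z,x^{t-1})-D(z,x^t)-D(x^t,x^{t-1}).
\]
Sum over $1\le t\le T$. Summation by parts gives $\sum_{t=1}^T\ip{g^t-g^{t-1}}{z-x^t}=\sum_{t=1}^T\ip{g^t}{d^{t+1}}$, so
\[
\eta\sum_{t=1}^T\ip{m^t}{z-x^t}=D(z,x^0)+\eta\sum_{t=1}^T\ip{g^t}{d^{t+1}}-\sum_{t=1}^TD(x^t,x^{t-1})-D(z,x^T).
\]
Here $D(z,x^0)=\Phi(z)+\ln r\le\ln r$. Apply \eqref{eq:holder} to each inner product on the right and Theorem~\ref{thm:sc} to each subtracted divergence. \qed

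\subsection{Proof of Theorem~\ref{thm:sum}}

Let $z_i$ attain the maximum in $\Reg_i(T)$. Concavity gives $\Reg_i(T)\le\sum_{t=1}^T\ip{m_i^t}{z_i-x_i^t}$. Define $d_i^t$ as in Proposition~\ref{prop:regret} with $z=z_i$, and put $a_t=\bigl(\sum_i\none{d_i^t}^2\bigr)^{1/2}$. For $1\le t\le T$, Assumption~\ref{as:lip} and Cauchy--Schwarz give
\[
\sum_i\ninf{m_i^t-m_i^{t-1}}\none{d_i^{t+1}}\le\Bigl(\sum_j\none{d_j^t}\Bigr)\Bigl(\sum_iL_i\none{d_i^{t+1}}\Bigr)\le\Lambda a_ta_{t+1}.
\]
Summing Proposition~\ref{prop:regret} over the players yields
\[
\eta\sum_i\Reg_i(T)\le\sum_i\ln r_i+\eta\Lambda\sum_{t=1}^Ta_ta_{t+1}-\frac12\sum_{t=1}^{T+1}a_t^2\le\sum_i\ln r_i,
\]
because $\eta\Lambda\le\frac12$ and $a_ta_{t+1}\le\frac12(a_t^2+a_{t+1}^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:saddle}}

For all feasible $x$ and $y$, Jensen's inequality and Theorem~\ref{thm:sum} give
\[
f(\bar x,y)-f(x,\bar y)\le\frac1T\sum_{t=1}^T\bigl(f(x^t,y)-f(x,y^t)\bigr)\le\frac{\Reg_1(T)+\Reg_2(T)}T\le\frac{2\Lambda(\ln r_1+\ln r_2)}{T}\le\varepsilon .
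\]
So the interval $\bigl[\min_xf(x,\bar y),\ \max_yf(\bar x,y)\bigr]$ has length at most $\varepsilon$. It contains both $f(\bar x,\bar y)$ and $v^*=\min_x\max_yf(x,y)$, which proves all the claims. \qed

\end{document}
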